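# The exact worst-case residual exponent of a hybrid projection scheme in each dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid scheme of Wei and Agarwal approximates a point that is both a zero of a maximal monotone operator and a fixed point of a weakly relatively non-expansive mapping. For exact evaluations and exact projections, the classical Hilbert space argument bounds the smallest residual of the first $n$ steps by $O(n^{-1/2})$. We determine the true exponent in $\mathbb R^d$ for every $d\ge2$. The worst case, over problems with a solution within unit distance of the starting point, is
$$n^{-\frac{a_d}{2a_d-2}+o(1)},\qquad a_2=2,\quad a_3=3,\quad a_{d+2}=2a_d .$$
Thus the exponents are $1,\frac34,\frac23,\frac35,\frac47,\frac6{11},\dots$. The upper bound needs no regularity assumption, and it also covers the classical shrinking projection method. When the first residual is bounded below, it persists for arbitrary choices of almost nearest points with tolerances $O((\log n)/n)$. For the tolerances $(1+\log n)/n$, choosing centroids makes the smallest residual decay faster than every power of $n$.

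**Keywords:** Shrinking projection method; Rate of convergence; Metric projection; Maximal monotone operator; Weakly relatively non-expansive mapping

## 1 Introduction

We work in the Euclidean space $\mathbb R^d$, $d\ge2$. The metric projection onto a non-empty closed convex set $K$ is denoted by $P_K$, the zero set of a maximal monotone operator $A$ by $A^{-1}0$, and the fixed point set of a mapping $B$ by $\operatorname{Fix}(B)$. In this setting, $B:\mathbb R^d\to\mathbb R^d$ is *weakly relatively non-expansive* if

1. $\operatorname{Fix}(B)\neq\emptyset$, and $\|Bx-v\|\le\|x-v\|$ for all $x$ and all $v\in\operatorname{Fix}(B)$;
2. $x_n\to x$ and $x_n-Bx_n\to0$ imply $Bx=x$.

Every non-expansive mapping with a fixed point has these properties.

Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method, whose basic form is
$$U_1=\mathbb R^d,\qquad U_{n+1}=\{v\in U_n:\|v-Bx_n\|\le\|v-x_n\|\},\qquad x_{n+1}=P_{U_{n+1}}x_1. \tag{1.1}$$
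They proved convergence to $P_{\operatorname{Fix}(B)}x_1$ for non-expansive $B$. See [2] for the larger class above, and [3] for inexact projections.

Wei and Agarwal [4, 5] treated common elements of zero sets and fixed point sets, and allowed the next iterate to be any almost nearest point. For one pair $A,B$, without relaxation or evaluation errors, the scheme of [5] reads
$$\begin{cases}
x_1\in\mathbb R^d,\qquad U_1=\mathbb R^d,\\
y_n=(I+r_nA)^{-1}x_n,\qquad z_n=By_n,\\
U_{n+1}=\{v\in U_n:\|v-z_n\|\le\|v-y_n\|\le\|v-x_n\|\},\\
V_{n+1}=\{v\in U_{n+1}:\|v-x_1\|^2\le\|P_{U_{n+1}}x_1-x_1\|^2+\lambda_{n+1}\},\\
x_{n+1}\in V_{n+1}.
\end{cases}\tag{1.2}$$
Here $\inf r_n>0$, and $F=A^{-1}0\cap\operatorname{Fix}(B)$ is assumed non-empty. Then $F\subset U_n$ for all $n$, and $\{x_n\}$ converges to a point of $F$ if $\lambda_n\to0$. The authors of [5] asked how the selection from $V_{n+1}$ affects the speed, and whether their sets or those of [4] give the faster method. They studied these questions on a one-dimensional example.

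We measure speed by the residual
$$\operatorname{res}_n=\max\{\|x_n-y_n\|,\|y_n-z_n\|\},$$
which vanishes exactly when $x_n\in F$. For exact projections, the standard convergence proofs (see, e.g., [2]) give $\sum\|x_{n+1}-x_n\|^2\le\operatorname{dist}(x_1,F)^2$, and hence
$$\min_{k\le n}\operatorname{res}_k\le2\operatorname{dist}(x_1,F)\,n^{-1/2}. \tag{1.3}$$
To our knowledge, no better exponent has been published for (1.1) or (1.2) in $\mathbb R^d$, $d\geq 2$, without further assumptions.

Rates are known for related methods. Pang [6] obtained rates for Haugazeau's method under a linear error bound. Halpern's iteration has residual $O(1/n)$ for a non-expansive mapping [7]. If the *current* point is projected onto each of a decreasing sequence of convex sets in $\mathbb R^d$ with a common point, the path has finite length [8, 9]. That argument uses self-contractedness, which can fail when $x_1$ is projected instead.

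Define
$$a_2=2,\qquad a_3=3,\qquad a_{d+2}=2a_d,\qquad p_d=2-\frac2{a_d}. \tag{1.4}$$
Let $\mathcal E_d(n)$ be the supremum of $\min_{k\le n}\operatorname{res}_k$ over all data of (1.2) with exact projections and $\operatorname{dist}(x_1,F)\le1$. Our main result is
$$c(d)\,n^{-1/p_d}\le\mathcal E_d(n)\le C(d,p)\,n^{-1/p}\qquad\text{for every }p>p_d. \tag{1.5}$$

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $1/p_d$ | $1$ | $3/4$ | $2/3$ | $3/5$ | $4/7$ | $6/11$ | $8/15$ |

So the exponent in (1.3) is not sharp in any fixed dimension, although the true exponent approaches it exponentially fast as $d$ grows.

The upper bound (Theorem 3.1) concerns arbitrary decreasing sequences of closed convex sets with a common point. It therefore does not depend on which operators produce the sets, and it allows inexact projections. The lower bound (Theorem 3.3) uses operators that depend on $n$. Theorem 3.5 and the remarks after it answer the two questions from [5] in terms of the worst case of the smallest residual.

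## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball and $|K|$ for volume. Ellipsoids are non-degenerate and centred at $0$. An ellipsoid $E$ has polar $E^\circ$ and defines a norm $\|\cdot\|_E$. We put $g^\pm=\max\{\pm g,0\}$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants depend only on $d$ unless stated otherwise.

**Lemma 2.1** (Classical facts)

1. (John; see [10]) *For every convex body $K\subset\mathbb R^d$ there are a point $c$ and an ellipsoid $E$ with $c+E\subset K\subset c+dE$.*
2. (See [10]) *If $c$ is the centroid of a compact convex set $K\subset\mathbb R^d$, taken in its affine hull, then $c-(K-c)/d\subset K$.*
3. (Minty [11]) *Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in the graph of a maximal monotone operator. The resolvents of such an operator are single-valued and everywhere defined.*
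4. (Hilbert's curve; see [12]) *If $\sigma$ is a power of two, then $\{0,\dots,\sigma-1\}^2$ has an enumeration $\pi(0),\dots,\pi(\sigma^2-1)$ with $\|\pi(i)-\pi(j)\|^2\le C|i-j|$, where $C$ is absolute.*

A *separated sequence* consists of points $u_1,\dots,u_N\in\mathbb R^d$ and vectors $w_n,\hat w_n\in\mathbb B$ such that
$$\langle w_n,u_n-u_m\rangle\ge1,\qquad\langle\hat w_n,u_n-u_m\rangle\ge0\qquad(n<m). \tag{2.1}$$
A *cluster* is a triple $\mathcal S=(S,E,\Lambda)$, where $S$ is a non-empty set of indices, $E$ is an ellipsoid, $\Lambda\ge1$, and
$$w_n,\hat w_n\in E,\qquad u_n-u_m\in\Lambda E^\circ\qquad(n,m\in S).$$
Let $\theta_1\le\dots\le\theta_d$ be the semi-axes of $E$, and let $\xi_i=\Lambda/\theta_i$ be those of $\Lambda E^\circ$. For $0\le j\le d$ and $t>0$, put
$$\Pi_{j,t}(\mathcal S)=\prod_{i\le j}\min\{\xi_i/t,1\}\prod_{i>j}\theta_i .$$

The next lemma splits a cluster into smaller ones. Its covering argument is modelled on Macbeath regions and economic cap coverings [13, 14]. Its packing argument uses the idea of Minty's parametrization [11].

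**Lemma 2.2** *Let $\mathcal S=(S,E,\Lambda)$ be a cluster. Let $S=I_1\cup\dots\cup I_b$ be a partition in which every element of $I_a$ precedes every element of $I_{a+1}$. Then each $I_a$ can be partitioned into the index sets of clusters $\mathcal S'=(S',E',\Lambda')$, called children, such that each $\Lambda'$ is a power of two and the following hold for all $i,j,t$.*

(a) *$\theta_i'\lesssim\theta_i$ and $\xi_i'\lesssim\xi_i$.*

(b) *If $\{u_n:n\in S\}$ has diameter at most $t$, then $\sum\Lambda'\,\Pi_{j,t}(\mathcal S')\lesssim\Lambda\,\Pi_{j,t}(\mathcal S)$. The sum runs over all children with a prescribed value of $\Lambda'$.*

(c) *If $J\subset I_a$ and $\{u_n:n\in J\}$ has diameter at most $t$, then $\sum\Pi_{j,t}(\mathcal S')\lesssim\Pi_{j,t}(\mathcal S)$. The sum runs over the children that meet $J$ and have a prescribed value of $\Lambda'$.*

*Proof* There are four steps.

**Step 1. An ellipsoid for each index.**

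Translate the points so that $u_n=0$ for some $n\in S$. Then $|\langle u_m,v\rangle|\le\Lambda\|v\|_E$ for all $m\in S$. For $0\le a\le b$, let $f_a(v)$ be the maximum of $2\Lambda\|v\|_E-4\Lambda$ and the numbers $\langle u_m,v\rangle$ with $m\in I_{a+1}\cup\dots\cup I_b$. Then
$$f_b\le\dots\le f_0\le f_b+4\Lambda.$$
For $n\in I_a$, put
$$g_n=\langle u_n,\cdot\rangle-f_a,\qquad K_n=\{g_n\ge0\},\qquad h_n=\max g_n .$$
The function $g_n$ is concave and $3\Lambda$-Lipschitz for $\|\cdot\|_E$, and $K_n\subset4E$. By (2.1), $K_n$ contains $0,w_n,\hat w_n$, and $h_n\ge g_n(w_n)\ge1$.

Choose $c_n+E_n\subset K_n\subset c_n+dE_n$ by Lemma 2.1, and put $W_n=c_n+\frac12E_n$. Since $K_n$ contains $0$ and a translate of $(h_n/3\Lambda)E$,
$$K_n\subset2dE_n,\qquad\frac{h_n}{3d\Lambda}E\subset E_n\subset4E. \tag{2.2}$$

Let $w^*$ maximize $g_n$. For $w\in W_n$, the point $w+(w-w^*)/(2d+1)$ lies in $K_n$. Concavity therefore gives
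$$g_n\ge\frac{h_n}{2d+2}\quad\text{on }W_n. \tag{2.3}$$
For every $v$, concavity also shows that $w^*+\frac{h_n}{h_n+g_n^-(v)}(v-w^*)\in K_n$. Hence
$$\|v\|_{E_n}\le4d\bigl(1+g_n^-(v)/h_n\bigr). \tag{2.4}$$

**Step 2. Construction of the children.**

Given $a$ and a power of two $h\ge1$, call $\{n\in I_a:h\le h_n<2h\}$ a *class*. Within a class, $g_n-g_m=\langle u_n-u_m,\cdot\rangle$. Call two indices $n,m$ of a class *linked* if there are $w\in W_n$ and $w'\in W_m$ with $g_n(w')\ge-4h$ and $g_m(w)\ge-4h$. We claim that linked indices satisfy
$$E_m\subset CE_n,\qquad E_n\subset CE_m,\qquad u_n-u_m\in ChE_m^\circ. \tag{2.5}$$

Indeed, let $v\in\frac12E_m$, so that $w'\pm v\in K_m$. The functions $g_n$ and $g_m$ have the same second differences, so
$$g_n(w'+v)+g_n(w'-v)-2g_n(w')\ge-4h.$$
Thus $-14h\le g_n(w'\pm v)\le2h$. Now (2.4) gives $\|v\|_{E_n}\le60d$. Evaluating $g_n-g_m$ at $w'\pm v$ gives $|\langle u_n-u_m,v\rangle|\le9h$. By symmetry, (2.5) follows.

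In each class choose a maximal set of indices, called *leaders*, whose sets $W_n$ are pairwise disjoint. Assign each index $m$ of the class to a leader $n$ with $W_m\cap W_n\ne\emptyset$. Such $m$ and $n$ are linked.

Let $S'$ be the set of indices assigned to $n$, and put $E'=C_1E_n$ and $\Lambda'=C_2h$. By (2.2) and (2.5), this is a cluster for suitable constants $C_1,C_2$, and we may take $C_2$ to be a power of two. By (2.2), $E'\subset CE$ and $\Lambda'E'^\circ\subset C\Lambda E^\circ$. This proves (a).

**Step 3. A family of sets with bounded overlap.**

Fix $h$ and $t$, let $\mu>0$, and put $\kappa=1/(24d(d+1))$. For $h\le h_m<2h$, define
$$Z_m=u_m+(\kappa hE_m^\circ\cap t\mathbb B)+\mu W_m .$$
By (2.2)–(2.4),
$$|\langle x,v-w\rangle|\le\tfrac12\bigl(g_m(w)+g_m^-(v)\bigr)\qquad(x\in\kappa hE_m^\circ,\ w\in W_m,\ v\in\mathbb R^d). \tag{2.6}$$

Suppose that $n,m$ belong to one class and that $Z_n,Z_m$ have a common point $u_n+x+\mu w=u_m+x'+\mu w'$. Then $\langle u_n-u_m+x-x',w-w'\rangle\le0$, and (2.6) yields
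$$g_n(w)-g_m(w)-g_n(w')+g_m(w')\le\tfrac12\bigl(g_n(w)+g_n^-(w')+g_m(w')+g_m^-(w)\bigr).$$
Since $g_n(w),g_m(w')\ge0$, it follows that
$$g_n^-(w')+g_m^-(w)\le2g_n^+(w')+2g_m^+(w).$$
If either of $g_n(w')$, $g_m(w)$ is negative, the right side is at most $4h$. Hence $n$ and $m$ are linked.

Now select at most one index from each child in a class. Suppose that several of the selected sets $Z_m$ share a point, and let $Z_{m_0}$ be one of them. By (2.2) and (2.5), the disjoint sets $W_n$ of the corresponding leaders lie in $CE_{m_0}$ and have volume $\gtrsim|E_{m_0}|$. So every point lies in $O(1)$ selected sets $Z_m$ from that class.

**Step 4. Comparison of volumes.**

The sets $E$, $E^\circ$ and $\mathbb B$ have common principal axes. For every cluster we therefore have
$$|(\Lambda E^\circ\cap t\mathbb B)+\mu E|\asymp\prod_i\max\bigl\{\min\{\xi_i,t\},\mu\theta_i\bigr\}\ge t^j\mu^{d-j}\Pi_{j,t}(\mathcal S). \tag{2.7}$$
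The ratios $\min\{\xi_i,t\}/\theta_i$ are non-increasing in $i$. We may thus choose $\mu$ so that the last inequality is an equality for the parent cluster.

Select an index $m$ from each child occurring in (b) or (c), taking $m\in J$ in case (c). By (2.5) and (2.7),
$$|Z_m|\gtrsim t^j\mu^{d-j}\Pi_{j,t}(\mathcal S').$$
By (2.2) and the diameter assumption, all these sets lie in one translate of $C[(\Lambda E^\circ\cap t\mathbb B)+\mu E]$. Step 3 now proves (c).

For (b), it suffices to show that a point $z$ lies in sets $Z_m$ from only $O(\Lambda/h)$ different parts $I_a$. Put
$$\Psi_a=\max_v\{\langle z,v\rangle-f_a(v)-\tfrac\mu2\|v\|^2\},$$
so that $\Psi_0\le\dots\le\Psi_b\le\Psi_0+4\Lambda$. Let $z=u_m+x+\mu w\in Z_m$ with $m\in I_a$. Taking $v=w$ gives
$$\Psi_a\ge g_m(w)+\langle x,w\rangle+\tfrac\mu2\|w\|^2.$$
On the other hand, $\langle u_m,\cdot\rangle-f_{a-1}\le-g_m^-$. By (2.6),
$$\Psi_{a-1}\le\sup_v\{\langle x,v\rangle-g_m^-(v)\}+\tfrac\mu2\|w\|^2\le\tfrac12g_m(w)+\langle x,w\rangle+\tfrac\mu2\|w\|^2 .$$
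Thus $\Psi_a-\Psi_{a-1}\ge h/(4d+4)$, which can happen for only $O(\Lambda/h)$ values of $a$. □

**Lemma 2.3** *Let $u_1,\dots,u_N$ be a separated sequence in which each pair $w_n,\hat w_n$ spans a parallelogram of area at least $1/100$. Suppose that numbers $t_n\in[0,\tau]$ satisfy*
$$\|u_m-u_n\|^2\le t_m-t_n\qquad(n<m).$$
*Then $N\le C(d,p)(1+\tau)^{p/2}$ for every $p>p_d$.*

*Proof* Fix a positive integer $K$ with $p_d+3/K\le p$. Constants in this proof may depend on $K$. Let $q\ge2$ be the least integer for which $D=q^K$ satisfies $D^2>\tau$. Then $D^2\lesssim1+\tau$.

**Step 1. A tree of clusters.**

For $0\le s\le K$, divide the indices into *blocks of level $s$* according to the value of $\lfloor t_n/q^{2s}\rfloor$. There are at most $D^2q^{-2s}$ such blocks, and the points of each have diameter at most $q^s$. Blocks of level $0$ are singletons, because (2.1) gives $t_m-t_n\ge1$.

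The only cluster of level $K$ is $(\{1,\dots,N\},\mathbb B,D)$. The clusters of level $s$ are the children of those of level $s+1$, for the partition into blocks of level $s$. By Lemma 2.2(a), all clusters have $\theta_i\lesssim1$ and $\xi_i\lesssim D$. Hence $\theta_i\gtrsim1/D$ and $\Lambda\lesssim D$. The area assumption gives $\theta_{d-1}\theta_d\ge1/100$.

Call $(\Lambda,\lfloor\log_2\theta_1\rfloor,\dots,\lfloor\log_2\theta_d\rfloor)$ the *type* of a cluster. Each index determines one type at every level. The number of possible sequences of types is $\lesssim(\log D)^{(d+1)K}\lesssim q$. Retain the indices having the most frequent sequence.

Let $M_s$ be the number of clusters of level $s$ containing a retained index. Then $M_K=1$ and $M_0\gtrsim N/q$. Write $\Lambda(s)$, $\theta_i(s)$, $\xi_i(s)$ and $\Pi_{j,t}(s)$ for the data of the clusters containing one fixed retained index. Lemma 2.2(b) gives
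$$M_s\Lambda(s)\Pi_{j,q^{s+1}}(s)\lesssim M_{s+1}\Lambda(s+1)\Pi_{j,q^{s+1}}(s+1). \tag{2.8}$$

Next fix a block of level $s$. Apply Lemma 2.2(c), with $t=q^s$, to the clusters meeting this block at the levels $s+1,\dots,K$. Since $\Pi_{j,q^s}(K)=1$, summation over the blocks gives
$$M_s\Pi_{j,q^s}(s)\lesssim D^2q^{-2s}. \tag{2.9}$$

**Step 2. Stopping levels.**

For $1\le j\le d$, let $s_j$ be the least $s$ with $\xi_j(s)<q^{s+1}$. It exists because $\xi_j(K)=D$. Put $s_0=K$, so that $s_0\ge s_1\ge\dots\ge s_d$. Define
$$G_j(s)=\frac{M_s\Lambda(s)}{(qD)^2}\prod_{i>j}\theta_i(s),\qquad\gamma_j=G_j(s_j)\quad(j\ge0),\qquad\beta_j=\theta_j(s_j)\quad(j\ge1).$$
If $s<s_j$, the first $j$ factors of $\Pi_{j,q^{s+1}}(s)$ equal $1$. So (2.8) gives $G_j(s)\lesssim G_j(s+1)$. Consequently,
$$\gamma_{j-1}\gtrsim G_{j-1}(s_j)=\gamma_j\beta_j \tag{2.10}$$
and $\gamma_d\gtrsim G_d(0)\ge M_0/(qD)^2$. Since $\beta_{d-1},\beta_d\gtrsim1$, we obtain
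$$\gamma_{d-2}\gtrsim\frac{M_0}{(qD)^2},\qquad\text{while}\qquad\gamma_0=\frac1{q^2D}. \tag{2.11}$$

At the level $s=s_j$, $j\ge1$, we have
$$1\le\Lambda(s)<q^{s+1}\beta_j,\qquad\xi_i(s)\gtrsim q^s\quad(i\le j). \tag{2.12}$$
For $s\ge1$ the second assertion follows from $\xi_i(s)\gtrsim\xi_i(s-1)\ge q^s$. For $s=0$ it follows from $\Lambda\ge1\gtrsim\theta_i$.

**Step 3. Two recurrences.**

By (2.9) and (2.12) at $s=s_j$,
$$\gamma_j\lesssim q^{-2s-2}\Lambda(s)\le\bigl(q^{-s-1}\Lambda(s)\bigr)^2\le\beta_j^2 .$$
Together with (2.10), this gives
$$\gamma_{j-1}\gtrsim\gamma_j^{3/2}. \tag{2.13}$$

Now let $1\le j<d$, and put $Y(s)=G_{j+1}(s)\min\{\xi_{j+1}(s),q^s\}$. For $s<s_j$, inequality (2.8) with index $j+1$ gives $Y(s)\lesssim Y(s+1)$. By the definition of $s_{j+1}$,
$$Y(s_{j+1})\ge\frac{\gamma_{j+1}\xi_{j+1}(s_{j+1})}{q}\ge\frac{\gamma_{j+1}}{q\beta_{j+1}} .$$
By (2.9) with index $j+1$ and by (2.12),
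$$Y(s_j)\lesssim q^{-s_j-2}\Lambda(s_j)\le\beta_j/q .$$
Thus $\gamma_{j+1}\lesssim\beta_j\beta_{j+1}$. Two applications of (2.10) yield
$$\gamma_{j-1}\gtrsim\gamma_{j+1}^2. \tag{2.14}$$

Descend from $d-2$ to $0$ by (2.14), using (2.13) once if $d$ is odd. The result is $\gamma_0\gtrsim\gamma_{d-2}^{a_d/2}$. By (2.11),
$$N\lesssim qM_0\lesssim q^3D^{2-2/a_d}\le D^p.\qquad\square$$

The last lemma supplies the configurations for the lower bound.

**Lemma 2.4** *Let $\sigma\ge2$ be a power of two, $D=\sigma^{a_d}$, and $N=D^2/\sigma^2=D^{p_d}$. There exist a quadratic form $Q(b)=\sum_{i=1}^{d-2}(b^{(i)}/s_i)^2$ with $1\le s_i\le\sqrt D$ and, for $0\le n<N$,*
$$b_n\in\prod_{i=1}^{d-2}[0,8s_i^2],\qquad l_n\in[0,2D],\qquad t_n\in[0,CD^2]$$
*such that, whenever $n<m$,*
$$\|b_m-b_n\|^2+(l_m-l_n)^2\le t_m-t_n, \tag{2.15}$$
$$l_m-l_n+\tfrac12Q(b_m-b_n)\ge\tfrac12. \tag{2.16}$$

*Proof* For $d=2$ we have $N=D$ and $Q=0$. Take $l_n=n$ and $t_n=Dn$.

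**The case $d=3$.** Write $\sigma=2^r$ and take $s_1=\sigma$. Define $\Omega_0=0$ and $\Omega_{i+1}=2\Omega_i+2\cdot3^{i/2}$, so that $\Omega_i\le8\cdot2^i$. Expand
$$n=\sum_{i<r}(\beta_i+2\gamma_i)6^i+\gamma_r6^r,$$
where $\beta_i\in\{0,1\}$ and $\gamma_i\in\{0,1,2\}$ for $i<r$, and $\gamma_r=\lfloor n/6^r\rfloor$. Put
$$b_n=\sigma\sum_{i<r}\beta_i(\Omega_{i+1}-\Omega_i),\qquad l_n=\sum_{i\le r}\gamma_i3^i,$$
$$t_n=C_0\sigma^2\Bigl(\sum_{i<r}4^i\lfloor n/6^i\rfloor+6^r\lfloor n/6^r\rfloor\Bigr).$$
Then $b_n\le8\sigma^2$, $l_n\le N/2^r+3^r\le2D$, and $t_n\le4C_0D^2$.

For $n<m$, let $i\le r$ be the highest position at which the expansions differ. If $\gamma_i$ differs, then $l_m-l_n\ge1$. Otherwise $\beta_i$ changes from $0$ to $1$. In that case $l_m-l_n>-3^i$ and $b_m-b_n\ge\sigma(\Omega_{i+1}-2\Omega_i)=2\sigma3^{i/2}$. Both cases give (2.16).

If $i<r$, then $|b_m-b_n|\le16\sigma2^i$ and $|l_m-l_n|\le3^{i+1}\le3\sigma2^i$. If $i=r$ and $\gamma_r$ increases by $k$, then $|b_m-b_n|^2\le64\sigma^26^r$ and
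$$(l_m-l_n)^2\le2D\cdot2k3^r=4k\sigma^26^r.$$
So (2.15) holds for a large absolute constant $C_0$.

**From $d$ to $d+2$.** Take the data $b_k',l_k',t_k'$ for dimension $d$ and parameter $\sigma^2$. They have the required value of $D$, and their number is $D^2/\sigma^4$. Add two coordinates, each with $s_i=\sigma$. For $n=k\sigma^2+j$ with $0\le j<\sigma^2$, put
$$b_n=(b_k',\sigma\pi(j)),\qquad l_n=l_k',\qquad t_n=t_k'+C\sigma^2n+2\sigma^4k,$$
where $\pi$ and $C$ come from Lemma 2.1(4). Then $t_n\lesssim D^2$.

For two indices with the same $k$, (2.15) and (2.16) follow from the estimate for $\pi$ and its injectivity. For different values of $k$ they follow from the induction hypothesis, since the new coordinates add at most $2\sigma^4$ to the squared distance. □

## 3 Main results

The upper bounds use only the following conditions.

$(I_1)$ $\mathbb R^d=U_1\supset U_2\supset\cdots$ are closed convex sets with a common point at distance at most $R$ from $x_1$.

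$(I_2)$ $\lambda_1=0$, $\lambda_n\ge0$, and $x_n\in V_n$ for $n\ge2$, where $V_n$ is defined as in (1.2).

$(I_3)$ $x_1\notin U_2$.

Put
$$\delta_n=\operatorname{dist}(x_n,U_{n+1}),\qquad L_n=\sum_{k\le n}\lambda_k,\qquad R_n=(R^2+L_n)^{1/2}.$$
Using the point $v=P_{U_{n+1}}x_n$ and the triangle inequality, we see that
$$\|x_n-Bx_n\|\le2\delta_n\ \text{ in (1.1)},\qquad\operatorname{res}_n\le2\delta_n\ \text{ in (1.2)}. \tag{3.1}$$
For these schemes, $(I_3)$ only says that $x_1$ is not already a solution.

**Theorem 3.1** *Assume $(I_1)$–$(I_3)$, and let $p>p_d$. Then, for all $n\ge1$ and $\varepsilon>0$,*
$$\#\{k\le n:\delta_k\ge\varepsilon\}\le C(d,p)\Bigl(\frac{R_n}\varepsilon\Bigr)^p+\frac{L_n}{\delta_1\varepsilon}. \tag{3.2}$$

*Proof* After a translation and a dilation, $x_1=0$ and $\varepsilon=1$. Put $D=R_n$, $P_k=P_{U_k}0$ and $\rho_k=\|P_k\|$. The numbers $\rho_k$ are non-decreasing, and $\delta_1\le\rho_k\le R$ for $k\ge2$. For such $k$, put $e_k=P_k/\rho_k$. Every $v\in U_k$ satisfies
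$$\langle e_k,v-P_k\rangle\ge0,\qquad2\rho_k\langle e_k,v-P_k\rangle+\|v-P_k\|^2=\|v\|^2-\rho_k^2. \tag{3.3}$$
In particular,
$$\|x_k-P_k\|^2\le\lambda_k,\qquad0\le\langle e_k,x_k-P_k\rangle\le\frac{\lambda_k}{2\rho_k}. \tag{3.4}$$
It also follows that $\delta_k\le R+\sqrt{\lambda_k}\le2D$ for $k\le n$. So we may assume $D\ge1/2$.

**Step 1. Two separating directions.**

Discard $k=1$ and the indices with $\lambda_k>\rho_k$. There are at most $1+L_n/\delta_1$ of them.

For each remaining index with $\delta_k\ge1$, choose a unit vector $w_k$ with $\langle w_k,v-x_k\rangle\ge1$ on $U_{k+1}$. By (3.3) and (3.4), $\langle e_k,v-x_k\rangle\ge-1/2$ on that set. If $\langle w_k,e_k\rangle<0$, replace $w_k$ by the normalization of $w_k-\langle w_k,e_k\rangle e_k$. The latter vector has norm at most $1$, and its inner product with $v-x_k$ is at least $1/2$. In all cases,
$$\langle w_k,v-x_k\rangle\ge\tfrac12,\qquad\langle w_k+e_k,v-x_k\rangle\ge0\qquad(v\in U_{k+1}), \tag{3.5}$$
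and $\vartheta_k:=\|w_k-e_k\|\le\sqrt2$.

**Step 2. Small angles.**

If $\vartheta_k^2\rho_k\le1/16$, then
$$\rho_{k+1}\ge\langle w_k,P_{k+1}\rangle\ge\tfrac12+\rho_k\bigl(1-\tfrac12\vartheta_k^2\bigr)-\vartheta_k\sqrt{\lambda_k}\ge\rho_k+\tfrac7{32}.$$
There are at most $5D$ such indices. Discard them too.

**Step 3. Rescaling.**

Divide the remaining indices into $O(\log^2(2+D))$ classes by the conditions
$$\rho\le\rho_k<2\rho,\qquad\vartheta\le\vartheta_k<2\vartheta,$$
where $\rho$ and $\vartheta$ are integral powers of two. In a non-empty class, $\vartheta\le1$ and $\vartheta^2D>1/64$. Divide the class into $3\vartheta^{-2}$ consecutive, possibly empty, groups so that in each group $\rho_k^2$ ranges over an interval of length $\vartheta^2\rho^2$.

Fix a non-empty group, and let $e$ be one of its vectors $e_k$. By (3.3), $\|e_k-e\|\le2\vartheta$ throughout the group. Let $\Gamma$ be the linear map that fixes $e$ and multiplies $e^\perp$ by $\vartheta$. For $k$ in the group and every $v$,
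$$\|\Gamma v\|\le|\langle e_k,v\rangle|+3\vartheta\|v\|.$$
For $k<m$ in the group, (3.3) gives
$$0\le\langle e_k,P_m-P_k\rangle\le\tfrac\vartheta2(\rho_m^2-\rho_k^2)^{1/2}.$$
Also $\lambda_k/(2\rho_k)\le4\vartheta\sqrt{\lambda_k}$, since $\lambda_k\le\rho_k$ and $\vartheta_k^2\rho_k>1/16$. Combining these estimates with (3.3) and (3.4), we obtain
$$\|\Gamma x_m-\Gamma x_k\|^2\lesssim\vartheta^2(\rho_m^2-\rho_k^2+\lambda_k+\lambda_m)\le\vartheta^2(\tau_m-\tau_k),$$
where $\tau_k=\rho_k^2+\lambda_k+2\sum_{i<k}\lambda_i$ is non-decreasing and at most $2D^2$.

The vectors $\Gamma^{-1}w_k$ and $\Gamma^{-1}e_k$ have norm at most $5$. They span an area of at least $1/\sqrt2$, because $w_k,e_k$ span an area of at least $\vartheta/\sqrt2$ and $\Gamma^{-1}$ multiplies areas by at least $1/\vartheta$. By (3.5), the points $-10\Gamma x_k$, with the vectors
$$\tfrac15\Gamma^{-1}w_k,\qquad\tfrac1{10}\Gamma^{-1}(w_k+e_k),$$
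form a separated sequence to which Lemma 2.3 applies.

**Step 4. Summation.**

Choose $p_d<p'<\min\{p,2\}$, and let constants depend on $p'$. If $\tau_k$ increases by $\Delta$ across a group, then the group has $\lesssim(1+\vartheta^2\Delta)^{p'/2}$ elements. Within a class, these increments sum to at most $2D^2$. By concavity, the size of the class is
$$\lesssim\vartheta^{-2}(1+\vartheta^4D^2)^{p'/2}\lesssim\vartheta^{2p'-2}D^{p'}\le D^{p'}.$$
Summing over the classes and adding the discarded indices proves (3.2). □

**Corollary 3.2** *Assume $(I_1)$–$(I_3)$, and let $p>p_d$. Then*
$$\min_{k\le n}\delta_k\le C(d,p)R_n\,n^{-1/p}+\frac{2L_n}{\delta_1n}. \tag{3.6}$$
*In particular, if $\lambda_n=O((\log n)/n)$, then $\min_{k\le n}\delta_k\le n^{-1/p_d+o(1)}$ for every choice of the iterates. For exact projections,*
$$\sum_{k=1}^\infty\delta_k^p\le C(d,p)R^p. \tag{3.7}$$

*Proof* If $\varepsilon=\min_{k\le n}\delta_k$ is positive, one of the two terms on the right of (3.2) is at least $n/2$. This gives (3.6). For exact projections we have $\delta_k\le R$ and may take $L_n=0$. Apply (3.2) with an exponent in $(p_d,p)$ and sum over $\varepsilon=2^{-j}R$ to get (3.7). □

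By (3.1), this proves the upper bound in (1.5). We turn to the lower bound. The parameters in case (ii) below are those of the experiments in [5].

**Theorem 3.3** *For every $d\ge2$ there is $c>0$ with the following property. For every $n\ge1$ there are a maximal monotone operator $A$, a weakly relatively non-expansive mapping $B$, and a point $x_1$ such that $F\ne\emptyset$, $x_1\notin F$, and scheme (1.2) with exact projections satisfies*
$$\min_{k\le n}\operatorname{res}_k\ge c\operatorname{dist}(x_1,F)\,n^{-1/p_d},\qquad\operatorname{res}_1\ge c\operatorname{dist}(x_1,F).$$
*This can be achieved in each of the following cases:*

(i) *$r_k$ is a prescribed constant $r>0$, and $B$ is continuous;*

(ii) *$r_k=2^{k-1}$, and $B$ is non-expansive.*

*Proof* One operator will steer the projections along a prescribed path. The other will have a residual bounded below along that path, while its half-spaces never remove a later point of the path.

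Take the data of Lemma 2.4 with the least $\sigma$ for which $N\ge n$. Then $D\lesssim n^{1/p_d}$. Renumber the data by $2\le k\le N+1$.

**Step 1. The mapping with large residual.**

Put
$$\eta_k=\bigl(b_k,\;C_1D-l_k-Q(b_k)\bigr)\in\mathbb R^{d-1},$$
with $C_1$ so large that the last coordinate is at least $1$. The gradient of $Q$ is bounded by a constant on the box in Lemma 2.4. Hence
$$\|\eta_k\|\lesssim D,\qquad\|\eta_m-\eta_k\|^2\lesssim t_m-t_k\quad(k<m). \tag{3.8}$$

Let $\phi(b,s)=Q(b)+\psi(s)$, where $\psi(s)=s^2/2$ for $|s|\le1$ and $\psi(s)=|s|-1/2$ otherwise. Suppose that $\eta=\eta_k+(b,s)$, where $(b,s)$ has non-negative coordinates. Then $\phi(\eta)\ge\phi(\eta_k)+Q(b)$. For $m>k$, (2.16) gives
$$\begin{aligned}
\langle\nabla\phi(\eta),\eta-\eta_m\rangle&=\phi(\eta)-\phi(\eta_m)+Q(b_k+b-b_m)\\
&\ge l_m-l_k+Q(b)+Q(b_k-b_m+b)\\
&\ge l_m-l_k+\tfrac12Q(b_k-b_m)\ge\tfrac12 .
\end{aligned}\tag{3.9}$$

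Regard $\phi$ as a function on $\mathbb R^d$ independent of the last coordinate. Choose $\kappa=\kappa(d)\in(0,1/4]$ such that $\kappa\|\nabla\phi\|^2\le1/2$ whenever the first $d-2$ coordinates lie in $\prod[0,24s_i^2]$. Put
$$G=I-\kappa\nabla\phi.$$
On each coordinate, $G$ acts as an increasing $1$-Lipschitz bijection. Thus $G$ is bijective and firmly non-expansive, and $\operatorname{Fix}(G)$ is the last coordinate axis. Moreover,
$$\|v-Gy\|\le\|v-y\|\iff\langle\nabla\phi(y),y-v\rangle\ge\tfrac\kappa2\|\nabla\phi(y)\|^2. \tag{3.10}$$

**Step 2. The path.**

Fix a small absolute constant $\alpha\in(0,1)$, and then a large constant $M=M(d,\alpha)$. Put $\Delta_1^0=MD$ and $\Delta_k^0=(t_{k+1}-t_k)/D$ for $2\le k\le N$. Define
$$\Delta_k=\sum_{i=1}^N(1+\alpha)^{-|k-i|}\Delta_i^0,\qquad\rho_k=\sum_{i<k}\Delta_i .$$
Then
$$(1+\alpha)^{-1}\le\frac{\Delta_{k+1}}{\Delta_k}\le1+\alpha,\qquad MD\le\rho_2\le\rho_{N+1}\lesssim D. \tag{3.11}$$
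Set $x_1=0$ and
$$x_k=\Bigl(\eta_k,\sqrt{\rho_k^2-\|\eta_k\|^2}\Bigr)=\rho_ke_k\quad(2\le k\le N+1),\qquad e_1=e_2 .$$
For large $M$ we have $\|\eta_k\|\le\rho_k/2$, so $\|e_m-e_k\|\le2\|\eta_m/\rho_m-\eta_k/\rho_k\|$. For $2\le k<m$, this gives
$$\rho_m\|e_m-e_k\|^2\le\frac{8\|\eta_m-\eta_k\|^2}{\rho_m}+\frac{8\|\eta_k\|^2}{\rho_k^2}(\rho_m-\rho_k).$$
Since $t_m-t_k\le D(\rho_m-\rho_k)$, (3.8) shows that, for large $M$,
$$\rho_m\|e_m-e_k\|^2\le\alpha(\rho_m-\rho_k)\qquad(1\le k<m\le N+1). \tag{3.12}$$

For $1\le k\le N$, let
$$H_k=\{v:\langle e_{k+1},v\rangle\ge\rho_{k+1}\}.$$
Its point of least norm is $x_{k+1}$. By (3.12), it contains every $x_m$ with $m>k$. The point $x^*=(0,\dots,0,10\rho_{N+1})$ satisfies $\langle e_{k+1},x^*\rangle\ge5\rho_{N+1}$, so it lies in the interior of $H_k$.

We shall choose $A$ and $B$ so that $x^*\in F$, one of the two constraints generated at $x_k$ is $v\in H_k$, and the other holds at all $x_m$ with $m>k$. By induction, $x_{k+1}\in U_{k+1}\subset H_k$. Hence the exact projections are precisely $x_2,\dots,x_{N+1}$.

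**Step 3. Case (i).**

Let $A=(G^{-1}-I)/r$. This operator is continuous and monotone on $\mathbb R^d$, hence maximal monotone. It vanishes at $x^*$, and $y_k=Gx_k$. By (3.9) and (3.10), the constraint $\|v-y_k\|\le\|v-x_k\|$ holds at all later points of the path. For $k=1$ it is vacuous.

The points $y_k$ are distinct. Since $\|y_k\|\le\rho_k$, we have $y_k\notin H_k$. Let $z_k$ be the reflection of $y_k$ in the boundary of $H_k$. Then the other constraint is $v\in H_k$, and $\|z_k-x^*\|<\|y_k-x^*\|$.

Choose disjoint closed balls around the $y_k$ on which $\|x-x^*\|>\|z_k-x^*\|$. Take continuous functions $0\le\chi_k\le1$ supported in these balls, with $\chi_k(y_k)=1$, and define
$$Bx=x^*+\sum_{k=1}^N\chi_k(x)(z_k-x^*). \tag{3.13}$$
Then $B$ is continuous, $By_k=z_k$, $Bx^*=x^*$, and $\|Bx-x^*\|<\|x-x^*\|$ for $x\ne x^*$. So $B$ is weakly relatively non-expansive. Finally, $\operatorname{res}_1=2\rho_2$, and $\|x_k-y_k\|\ge\kappa$ for $2\le k\le N$.

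**Step 4. Case (ii).**

Let $B=G$, and let $y_k$ be the reflection of $x_k$ in the boundary of $H_k$. Thus
$$y_k=x_k+2\omega_ke_{k+1},\qquad\omega_k=\rho_{k+1}-\langle e_{k+1},x_k\rangle\le\rho_{k+1}.$$
By (3.12), $\Delta_k\le\omega_k\le(1+\alpha)\Delta_k$.

For $k\ge2$, the first $d-1$ coordinates of $y_k$ are $\eta_k+\mu\eta_{k+1}$ with $0\le\mu\le2$. For $k=1$ they are $2\eta_2$, and $\langle\nabla\phi(2\eta_2),\eta_2\rangle\ge1$. By (3.9) and (3.10), it follows in both cases that $\|x_m-By_k\|\le\|x_m-y_k\|$ for all $m>k$. Also $\|y_k-By_k\|\ge\kappa$ and $\|x_1-y_1\|=2\rho_2$.

It remains to realize the $y_k$ as values of resolvents. Put
$$v_k=\frac{x_k-y_k}{r_k}=-\frac{2\omega_k}{r_k}e_{k+1}.$$
Fix $k<m\le N$, and write $\Sigma=\rho_m-\rho_k$. By (3.11),
$$\Delta_k\le\Sigma,\qquad\Delta_m\le2\Sigma,\qquad|\Delta_m-\Delta_k|\le\alpha\Sigma.$$
For $i,j\in[k,m+1]$, (3.12) gives
$$1-\langle e_i,e_j\rangle\le\tfrac\alpha2,\qquad\rho_j\bigl(1-\langle e_i,e_j\rangle\bigr)\le\tfrac32\alpha\Sigma.$$
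Therefore, with an absolute implied constant,
$$\langle e_i,y_m-y_k\rangle=(1+O(\alpha))\Sigma\qquad(i=k+1,\ m+1).$$
For small $\alpha$ we also have
$$\frac{\omega_m}{r_m}\le(1+\alpha)\Bigl(\frac{1+\alpha}2\Bigr)^{m-k}\frac{\omega_k}{r_k}\le\frac23\,\frac{\omega_k}{r_k}.$$
Hence $\langle v_m-v_k,y_m-y_k\rangle\ge0$ if $\alpha$ is small enough.

Since $\|y_k\|\le3\rho_{N+1}$, we have $\langle-v_k,x^*-y_k\rangle\ge0$ as well. So the pairs $(y_k,v_k)$ and $(x^*,0)$ form a monotone set. Let $A$ be a maximal monotone extension. Then $(I+r_kA)^{-1}x_k=y_k$ and $x^*\in F$.

In both cases, $\operatorname{res}_k\ge\kappa$ for $k\le N$ and $\operatorname{res}_1\gtrsim D$, whereas $\operatorname{dist}(x_1,F)\lesssim D\lesssim n^{1/p_d}$. □

This completes the proof of (1.5). The same path shows that $p_d$ is also the critical summability exponent of the method with one mapping.

**Corollary 3.4** *If $0<p<p_d$, then no estimate of the form (3.7) holds for scheme (1.1) over all continuous weakly relatively non-expansive mappings on $\mathbb R^d$.*

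*Proof* Use Steps 1 and 2 above, and prescribe $B$ along the run of (1.1). Put $Bx_1=2x_2$, which leads to $x_2$. At the path point $x_k$, $2\le k\le N$, put $Bx_k=Gx_k$. The next iterate $x'$ either equals $x_{k+1}$ or has smaller norm. In the second case let $Bx'$ be its reflection in the boundary of $H_k$, which leads to $x_{k+1}$.

Each visited point is removed at its own step, so these points are distinct. Each prescribed image is strictly closer to $x^*$ than its argument. Thus $B$ extends as in (3.13). In at least $N-1$ steps the distance to the next set is at least $\kappa/2$, while $R\lesssim D$ and $N=D^{p_d}$. Let $D\to\infty$. □

The nearest point belongs to $V_{k+1}$ for every tolerance, so Theorem 3.3 always describes an admissible choice. A different choice can be much faster. The next result extends the midpoint rule tested in [5], using the idea of the centre of gravity method [15].

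**Theorem 3.5** *Assume $(I_1)$ and $(I_2)$, with $\lambda_2\ge\lambda_3\ge\dots>0$. For $k\ge2$, let $x_k$ be the centroid of $V_k$ in its affine hull. There are $c,C>0$, depending only on $d$, such that*
$$\min_{k\le n}\delta_k\le C\sqrt{\lambda_2}\exp\Bigl(-\frac{cL_n}{R^2+\lambda_2}\Bigr)\qquad\text{whenever }L_n\ge C(R^2+\lambda_2).$$

*Proof* Take $x_1=0$, and put $P_k=P_{U_k}0$ and $\rho_k=\|P_k\|$. We may suppose that $\varepsilon=\min_{2\le k\le n}\delta_k>0$. Let $\Phi_k=|V_k+\frac\varepsilon3\mathbb B|$.

For $2\le k\le n$, choose a unit vector $w$ with $\langle w,v-x_k\rangle\ge\varepsilon$ on $U_{k+1}$. Shrink $V_k$ by the factor $1/(d+1)$ about a minimizer of $\langle w,\cdot\rangle$ on $V_k$. By Lemma 2.1(2), the resulting subset lies in $\{v:\langle w,v-x_k\rangle\le0\}$. Its $\varepsilon/3$-neighbourhood is disjoint from that of $U_{k+1}$. Hence
$$\bigl|(V_k\cap U_{k+1})+\tfrac\varepsilon3\mathbb B\bigr|\le\bigl(1-(d+1)^{-d}\bigr)\Phi_k .$$

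Choose $\gamma\in(0,1)$ with $(1-\gamma)^{-d}(1-(d+1)^{-d})\le e^{-\gamma}$. Call $k$ *large* if $\rho_{k+1}^2-\rho_k^2>\gamma\lambda_k$. If $k$ is not large, convexity of the squared norm gives
$$\gamma P_{k+1}+(1-\gamma)V_{k+1}\subset V_k\cap U_{k+1},$$
and so $\Phi_{k+1}\le e^{-\gamma}\Phi_k$.

Each $V_k$ is non-empty and lies in a ball of radius $\sqrt{\lambda_2}$. Therefore any $m$ consecutive indices in $[2,n]$ include a large one, where
$$m=1+\Bigl\lfloor\frac d\gamma\log\Bigl(1+\frac{3\sqrt{\lambda_2}}\varepsilon\Bigr)\Bigr\rfloor .$$
Divide $[2,n]$ into consecutive groups of $m$ indices, the last possibly shorter. In each group after the first, bound the tolerances by the tolerance at a large index of the preceding group. This gives $L_n\le m(\lambda_2+R^2/\gamma)$. Solving for $\varepsilon$ proves the theorem. □

**Remark 3.6** Take $\lambda_n=(1+\log n)/n$ for $n\ge2$ in (1.2). Consider problems with $\operatorname{dist}(x_1,F)\le1$ and first residual at least a small fixed positive constant. By Corollary 3.2 and Theorem 3.3, the nearest point rule has worst-case smallest residual $n^{-1/p_d+o(1)}$, and no admissible rule has a worse exponent. The centroid rule achieves $O(\exp(-c\log^2n))$. Thus the selection from $V_{n+1}$ alone can turn a polynomial rate into a superpolynomial one. This comparison counts iterations and ignores the cost of computing centroids.

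**Remark 3.7** The corresponding scheme of [4] replaces $\|v-y_n\|\le\|v-x_n\|$ by the stronger constraint $\langle y_n-v,x_n-y_n\rangle\ge0$. Inequality (3.1) and Corollary 3.2 still apply. So does the proof of Theorem 3.3(i), by (3.9) and the choice $\kappa\|\nabla\phi\|^2\le1/2$. The two constructions of the projection set therefore have the same worst-case exponent in every dimension $d\ge2$.

**Remark 3.8** For the relaxed scheme with countable families in [5, Corollary 3.6], taken in $\mathbb R^d$ without evaluation errors, every $v\in U_{n+1}$ is at least as close to $y_n$ and to $z_n$ as to $x_n$. Hence (3.1) and all our upper bounds hold for the quantity $\max\{\|x_n-y_n\|,\|y_n-z_n\|\}$ of that scheme too.

**Remark 3.9** We have not determined whether the factor $n^{o(1)}$ in (1.5) can be removed. For $d\ge3$ we also leave open whether the exponent improves for a single non-expansive mapping in (1.1), or for non-expansive $B$ together with constant $r_n$ in (1.2).
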